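\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\var}{\mathrm{var}}

\title{\bf Nearly minimax optimal subgroup certification\\ in H\"older models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The units whose conditional average treatment effect (CATE) exceeds a threshold can be identified from observational data at fast rates, if the CATE and the nuisance functions are smooth and few units lie near the threshold. An analyst rarely knows that these conditions hold. We ask how much of the fast rate can be \emph{certified} from the data. A certificate is an estimated subgroup together with an upper confidence bound on its regret. It must be valid in a large H\"older model with no margin condition, and it should be small on smoother submodels with margin exponent $\xi$. We find the smallest possible size of a certificate, up to a factor $\log^2 n$. We assume that the covariates are uniform on $[0,1]^d$, that the two nuisance functions have a common order of smoothness, that the CATE has smoothness at least $d/4$ in the large model, and that $\xi\le1$ and $\xi\gamma_1<d$, where $\gamma_1$ is the smoothness of the CATE in the submodel. The optimal exponent is the minimum of five explicit terms. One procedure attains it on all such submodels up to a prescribed order of smoothness. It follows that the margin costs at most logarithms to certify, and that extra smoothness of the CATE and of the nuisance functions can be certified within explicit limits. In contrast, the usual inner and outer confidence sets for the subgroup gain nothing from extra smoothness in the worst case.
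\end{abstract}

\section{Introduction}

Studies of treatment effect heterogeneity often end with a recommendation: treat these units and not those. Let $Y$ be an outcome, $A$ a binary treatment and $X$ a vector of $d$ covariates that suffice to control confounding. The conditional average treatment effect (CATE) is $\tau(x)=\E(Y\mid A=1,X=x)-\E(Y\mid A=0,X=x)$, and the subgroup worth treating at cost $\theta$ is
\[
\Gamma=\{x:\tau(x)>\theta\}.
\]
The regret of recommending a set $G$ instead is the integral of $|\tau-\theta|$ over the units on which $G$ and $\Gamma$ disagree.

\citet{bkk} found the minimax regret for this problem, building on \citet{kbrw}, \citet{at} and \citet{rv}. Suppose that $\tau$ is $\gamma$-smooth, that the nuisance functions have average smoothness $s$, and that a margin condition holds with exponent $\xi\le d/\gamma$. If the covariate density is known well enough, the rate is
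\begin{equation}\label{eq:T}
n^{-(1+\xi)/T(\gamma,s)},\qquad T(\gamma,s)=\max\Big\{2+\frac d\gamma,\ 1+\frac d{2\gamma}+\frac d{4s}\Big\}.
\end{equation}
This guarantee depends on three numbers that the analyst does not know. An estimator that adapts to them would not remove the difficulty: it would have small regret when the problem is easy, but it would not say when that is so. Before acting on a recommendation, one wants a bound on its regret that is computed from the data and is valid under weak assumptions. For inference, \citet{bkk} follow \citet{mp} and turn a uniform confidence band for $\tau$ into inner and outer sets for $\Gamma$. They note that the required control of the bias is hard to guarantee. Whether these sets are optimal, and what can be achieved instead, was left open.

Much is known about the analogous question in nonparametric regression. Honest intervals and bands cannot adapt to unknown smoothness \citep{low,gw}. Honest $L_2$ balls can adapt, up to twice the smoothness that is assumed \citep{jl,baraud,cl,rvdv,bn}; see \citet{carpentier} for $L_p$. They do so by estimating the loss of a preliminary estimator, and we use the same idea. Our problem has two further features. The regret is not a norm, and only an unknown, shrinking part of the covariate space contributes to it. Moreover, the loss cannot be estimated without adjusting for confounding, so the bias of the adjustment must itself be certified.

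For this second task, the closest work is that of \citet{lmr}. They use higher-order influence functions \citep{robins08} to test whether the bias of a doubly robust estimator of a scalar, or a Cauchy--Schwarz bound on that bias, is large. \citet{rcs} study optimal selection of subgroups under error control, with known propensity score. More recently, \citet{ln} obtained minimax rates for the CATE in $L_2$ and $L_\infty$, \citet{hl} studied the role of the covariate density, \citet{mg} studied inference on the probability of a level set, and \citet{cy} assessed observational CATE estimates using a separate trial. We know of no earlier rates for honest, adaptive inference on CATE level sets.

\subsection{Our contribution}

We require validity in a model $\cP_0$ in which the CATE is $\gamma_0$-smooth, both nuisance functions are $s_0$-smooth, and there is no margin condition. We measure the size of the bound on a submodel $\cP_1$ with smoothness $\gamma_1\ge\gamma_0$ and $s_1\ge s_0$ and margin exponent $\xi$. Assume that the covariates are uniform and that $\gamma_0\ge d/4$, $\xi\le1$ and $\xi\gamma_1<d$. We prove that the optimal size is $n^{-\kappa}$, up to a factor $\log^2n$, where $\kappa=\min(\kappa_1,\dots,\kappa_5)$ and, with $q=s_1/s_0$,
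\begin{equation}\label{eq:kappa}
\begin{gathered}
\kappa_1=\frac{1+\xi}{T(\gamma_1,s_1)},\qquad
\kappa_2=\frac{1+\xi}{2+\frac\xi2+\frac d{2\gamma_0}},\qquad
\kappa_3=\frac{1+\xi}{1+\frac\xi2+\frac d{4s_0}},\\
\kappa_4=\frac{1+\xi}{1+\frac\xi4+\frac d{4\gamma_0}+\frac d{4s_1}},\qquad
\kappa_5=\frac{q+\xi}{\frac{1+q}2+\frac\xi4+\frac d{4\gamma_0}+\frac d{4s_0}}.
\end{gathered}
\end{equation}
The first exponent is the cost of finding the subgroup, as in \eqref{eq:T}. The other four are the cost of proving that it has been found. Our procedure needs an upper bound on $\gamma_1$ and $s_1$, but not their values, nor that of $\xi$.

The formula decides exactly when the rate \eqref{eq:T} can be certified, up to logarithms. For example, if $s_1=s_0$, it can if and only if $\gamma_1\le2d\gamma_0/(d+\xi\gamma_0)$. The margin therefore narrows the classical factor of two. Smoothness of the nuisance functions can also be certified: an analyst whose assumptions are too weak to guarantee the oracle rate may still be able to prove that it was attained. The exponent $\kappa_5$ reflects confounding that is concentrated on a vanishing fraction of a wide band around the threshold. Finally, we show that honest inner and outer sets cannot improve on the rate of the large model.

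\section{Notation}

We observe $n$ independent copies of $Z=(X,A,Y)$, where $X$ is uniform on $[0,1]^d$, $A\in\{0,1\}$ and $Y\in[0,1]$. Let
\[
\pi(x)=\Pb(A=1\mid X=x),\qquad \mu_a(x)=\E(Y\mid A=a,X=x),\qquad \tau=\mu_1-\mu_0 .
\]
Fix $\theta\in(-1,1)$, $\epsilon\in(0,1/2)$ and $L>1$. The regret of a set $G$ is
\[
d_H(G,\Gamma)=\int_{G\triangle\Gamma}|\tau(x)-\theta|\,dx\le2 .
\]
Let $\lfloor\gamma\rfloor$ be the largest integer strictly below $\gamma$. The H\"older ball $\cH(\gamma)$ consists of the functions on $[0,1]^d$ whose derivatives up to order $\lfloor\gamma\rfloor$ are bounded by $L$, and whose derivatives of that order are $(\gamma-\lfloor\gamma\rfloor)$-H\"older with constant $L$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on fixed model parameters.

We write $|S|$ for the volume of a set. For a cube $Q$, put $\|f\|_Q^2=|Q|^{-1}\int_Qf^2$ and $\|f\|_{\infty,Q}=\sup_Q|f|$. A dyadic number is one of $1,1/2,1/4,\dots$. Fix an integer $D$, the highest order of smoothness that we consider. Let $\Pi_\delta$ be the orthogonal projection in $L_2$ onto functions that are polynomials of degree at most $D$ on every dyadic cube of side $\delta$, and let $K_\delta$ be its kernel. Define $\Pi_\delta^+$ and $K_\delta^+$ in the same way with degree $2D$. By Taylor's theorem, $\|f-\Pi_\delta f\|_Q\lesssim\delta^s$ if $f\in\cH(s)$, $s\le D$, and $Q$ is a dyadic cube of side at least $\delta$. Finally, $\rho_Q$ is a basis of the polynomials of degree at most $D$ that is orthonormal for $\|\cdot\|_Q$, set to zero outside $Q$. It satisfies $\sup_x\|\rho_Q(x)\|\lesssim1$.

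\section{Estimation}

\subsection{Estimand \& setup}

\begin{definition}[Models]\label{def:models}
Let $0<\gamma_0\le\gamma_1\le D$, $0<s_0\le s_1\le D$ and $c_0\ge1$. The model $\cP_0$ consists of all laws with $\epsilon\le\pi\le1-\epsilon$, $\pi,\mu_0\in\cH(s_0)$ and $\tau\in\cH(\gamma_0)$. The submodel $\cP_1$ consists of the laws in $\cP_0$ with $\pi,\mu_0\in\cH(s_1)$, $\tau\in\cH(\gamma_1)$ and
\begin{equation}\label{eq:margin}
\Pb\{|\tau(X)-\theta|\le t\}\le c_0t^\xi\quad\text{for all }t>0 .
\end{equation}
\end{definition}

Condition \eqref{eq:margin} is empty if $\xi=0$, and it holds with $\xi=1$ if $\tau(X)$ has a bounded density. Unlike the condition of \citet{bkk}, it counts the set $\{\tau=\theta\}$. That set causes no regret, but it matters for inference because it resembles a region of small effects.

\begin{definition}[Certificate]
A certificate is a pair $(\widehat\Gamma,\widehat R)$ computed from the data, where $\widehat\Gamma$ is a set and $\widehat R\ge0$. It is \emph{honest} at level $1-\alpha$ if
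\[
\inf_{P\in\cP_0}P\{d_H(\widehat\Gamma,\Gamma)\le\widehat R\}\ge1-\alpha .
\]
Its \emph{size} is $\sup_{P\in\cP_1}\E_P\widehat R$.
\end{definition}

Our results on honesty hold for all $\gamma_0,s_0>0$. Our results on size use the following condition.

\begin{assumption}\label{ass}
$\gamma_0\ge d/4$, $0\le\xi\le1$ and $\xi\gamma_1<d$.
\end{assumption}

Write $T_i=T(\gamma_i,s_i)$, $g=d/\gamma_0$, $k_i=d/(2s_i)$ and $b=1+(\xi+g)/2$. Then $k_0=qk_1$ and
\begin{equation}\label{eq:kappa2}
\kappa_2=\frac{1+\xi}{1+b},\quad
\kappa_3=\frac{2(1+\xi)}{2+\xi+k_0},\quad
\kappa_4=\frac{2(1+\xi)}{1+b+k_1},\quad
\kappa_5=\frac{2(q+\xi)}{q+b+k_0}.
\end{equation}
Assumption \ref{ass} gives $\xi<g\le1+b$ and $b>1+\xi$.

\begin{remark}
A known covariate density that is bounded above and away from zero on $[0,1]^d$ changes only constants. For the upper bounds, thin the sample to a uniform one. The proofs of the lower bounds use only the two bounds on the density.
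\end{remark}

We first certify a given rule. Let $\widetilde\tau\in\cH(\gamma_0)$ be a fixed function with $|\widetilde\tau|\le1$. It could come from any learner trained on separate data and then projected onto this class. Put $\widetilde\Gamma=\{\widetilde\tau>\theta\}$ and $\Delta=\tau-\widetilde\tau$. For dyadic $u\in[1/n,1]$, define the observable band $S_u=\{|\widetilde\tau-\theta|\le2u\}$.

\begin{proposition}\label{prop:layers}
It holds that $d_H(\widetilde\Gamma,\Gamma)\le2/n+\sum_u2u\,|S_u\cap\{|\Delta|>u\}|$.
\end{proposition}

\begin{proof}
On $\widetilde\Gamma\triangle\Gamma$ we have $|\tau-\theta|+|\widetilde\tau-\theta|=|\Delta|\le2$. Split this set according to the $u$ for which $u<|\Delta|\le2u$. The remaining points have $|\Delta|\le2/n$.
\end{proof}

It thus suffices to bound, for each $u$, the part of the band $S_u$ on which $\widetilde\tau$ errs by more than $u$.

\subsection{Bound on the regret of a given rule}

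Let $J=\lceil48\log n\rceil$ and $m=n/(16J)$. From the data we form $8J$ independent samples whose sizes are independent Poisson variables with mean $m$. We run out of data with probability at most $e^{-cn}$, and then report the trivial bound $\widehat R=2$. Half of the samples are used here, in $J$ blocks of four. The other half are kept for Section \ref{sec:pilot}.

Put $\widetilde Y=Y-A\widetilde\tau(X)$. Then
\[
\nu(X):=\E(\widetilde Y\mid X)=\mu_0(X)+\pi(X)\Delta(X),\qquad
\mathrm{cov}(A,\widetilde Y\mid X)=\{\pi(1-\pi)\Delta\}(X).
\]
For a dyadic cube $Q$ of side $h$, the error $\Delta$ is measured by $\psi_Q=h^{-d}\int_Q\rho_Q\,\pi(1-\pi)\Delta$. Given a dyadic $\delta\le h$ and two of the samples, $\cD$ and $\cD'$, we estimate it by
\begin{equation}\label{eq:psihat}
\widehat\psi_Q^\delta=\frac1{mh^d}\sum_{Z\in\cD}\rho_Q(X)A\Big\{\widetilde Y-\frac1m\sum_{Z'\in\cD'}K_\delta^+(X,X')\widetilde Y'\Big\}.
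\end{equation}
This is a second-order statistic of the kind used by \citet{kbrw}. Let $\psi_Q^\delta$ be its mean.

\begin{lemma}\label{lem:local}
Let $P\in\cP_0$, and let $\widetilde\tau$ be any function bounded by a constant. Then:
\begin{enumerate}
\item $\|\psi_Q\|\lesssim\|\Delta\|_{\infty,Q}\lesssim\|\psi_Q\|+\inf_p\|\Delta-p\|_{\infty,Q}$, where $p$ ranges over polynomials of degree at most $D$;
\item $\|\psi_Q^\delta-\psi_Q\|\lesssim\|\pi-\Pi_\delta\pi\|_Q\,\|\nu-\Pi_\delta\nu\|_Q$;
\item $\E\|\widehat\psi_Q^\delta-\psi_Q^\delta\|^2\lesssim\sigma^2(h,\delta):=(mh^d)^{-1}+(m^2h^d\delta^d)^{-1}$.
\end{enumerate}
Part 3 also holds with any bounded function of $Z$ in place of $\widetilde Y$.
\end{lemma}

Bounding the bias in part 2 by the assumed smoothness would force $\delta$ to be very small, and the variance to be large. We estimate the two factors of the bias instead.

Let $c_1\in(0,1)$ be a small constant. For each $u$, let $h_u$ be the largest dyadic number with $h_u^{\gamma_0}\le c_1u$. Let $\delta_u$ be the largest dyadic number with $\delta_u\le h_u$ and $\delta_u^{2s_0}\le c_1u$. Variation below these two scales is harmless by assumption. For a dyadic cube $Q$ of side $h_u$ and a dyadic $\delta\le h_u$, define
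\[
\cE_Q=\one(\delta>\delta_u)\big\{\|(\Pi_{\delta_u}-\Pi_\delta)\pi\|_Q^2+\|(\Pi_{\delta_u}-\Pi_\delta)\nu\|_Q^2\big\}.
\]

\begin{lemma}\label{lem:witness}
There are constants $c_1$ and $C_1$, depending only on $(d,D,L,\epsilon,\gamma_0,s_0)$, such that for every $P\in\cP_0$,
\[
u\,\one(\|\Delta\|_{\infty,Q}>u)\le C_1\big(u^{-1}\|\psi_Q^\delta\|^2+\cE_Q\big).
\]
\end{lemma}

\begin{proof}
Suppose that $\|\Delta\|_{\infty,Q}>u$. By parts 1 and 2 of Lemma \ref{lem:local},
\[
u\lesssim\|\psi_Q^\delta\|+\|\pi-\Pi_\delta\pi\|_Q^2+\|\nu-\Pi_\delta\nu\|_Q^2+h_u^{\gamma_0}.
\]
The projections are nested, and $\nu$ has bounded H\"older norm of order $s_0\wedge\gamma_0$. So the two middle terms sum to at most $\cE_Q+C(\delta_u^{2s_0}+\delta_u^{2\gamma_0})$. Hence $u\le C(\|\psi_Q^\delta\|+\cE_Q)+Cc_1u$, for a constant $C$ that does not depend on $c_1$. Take $c_1=1/(2C)$. Then $\|\psi_Q^\delta\|\ge u/(4C)$ or $\cE_Q\ge u/(4C)$, and either gives the claim.
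\end{proof}

Both terms in Lemma \ref{lem:witness} have unbiased estimators, whose errors average out over the cubes in the band. Put $w_Q=|Q\cap S_u|$ and $W_u=|S_u|$, and define
\[
F_{u,\delta}=\sum_Qw_Q\big(u^{-1}\|\psi_Q^\delta\|^2+\cE_Q\big).
\]

\begin{definition}[Certificate for a given rule]\label{def:cert}
For dyadic $u\in[1/n,1]$ and dyadic $\delta\in[n^{-3/d},h_u]$, proceed as follows.
\begin{enumerate}
\item In each block, estimate $\|\psi_Q^\delta\|^2$ by the inner product of two independent copies of \eqref{eq:psihat}. Estimate $\cE_Q$ by
\[
\frac{\one(\delta>\delta_u)}{m^2h_u^d}\sum_{Z\in\cD}\sum_{Z'\in\cD'}\one(X\in Q)(K_{\delta_u}-K_\delta)(X,X')\,(AA'+\widetilde Y\widetilde Y').
\]
\item Substitute these estimates in $F_{u,\delta}$. Let $\widehat F_{u,\delta}$ be the median of the results over the $J$ blocks.
\item Compute the allowance for noise
\[
z_{u,\delta}=\frac{\sigma^2(h_u,\delta)}u\Big(h_u^d+\sqrt{h_u^dW_u}\Big)+\frac{\one(\delta>\delta_u)}m\Big(1+\sqrt{W_u/\delta_u^d}\Big).
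\]
\end{enumerate}
With $C_2$ the constant in \eqref{eq:conc} below, report
\[
\widehat R(\widetilde\tau)=\frac2n+\sum_u\min\Big\{2uW_u,\ 4C_1\min_\delta\big(\widehat F_{u,\delta}+C_2z_{u,\delta}\big)\Big\},
\]
truncated to $[0,2]$. A minimum over an empty set is infinite.
\end{definition}

\begin{theorem}\label{thm:given}
For all large $n$, every $\widetilde\tau\in\cH(\gamma_0)$ with $|\widetilde\tau|\le1$, and every $P\in\cP_0$, there is an event of probability at least $1-n^{-2}$ on which $d_H(\widetilde\Gamma,\Gamma)\le\widehat R(\widetilde\tau)$. If also $P\in\cP_1$ and Assumption \ref{ass} holds, then on the same event
\[
\widehat R(\widetilde\tau)\lesssim\Big\{\|\widetilde\tau-\tau\|_\infty^{1+\xi}+m^{-\min(\kappa_2,\kappa_3,\kappa_4,\kappa_5)}\Big\}\log n .
\]
\end{theorem}

The first term is the usual bound on the regret of a plug-in rule \citep{at}. Here it is attained by an observable quantity that does not involve $\xi$.

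\subsection{Bound on the regret using a local polynomial R-Learner}\label{sec:pilot}

We now choose the rule, using the second half of the samples. Fix dyadic numbers $n^{-3/d}\le\delta\le h\le1$ and a dyadic cube $Q$ of side $h$. With $\widetilde\tau=\rho_Q^T\vartheta$, the statistic \eqref{eq:psihat} is an affine function of $\vartheta$. Replace each of its coefficients by the median over the $J$ blocks. Let $\widehat\vartheta_Q$ minimize the norm of the resulting function over $\|\vartheta\|\le1$. Finally, fix a finite $1/n$-net of $\{f\in\cH(\gamma_0):|f|\le1\}$ in the supremum norm. Let $\widetilde\tau_{h,\delta}$ be a member of the net that is closest to $\sum_Q\rho_Q^T\widehat\vartheta_Q$.

This is a version of the Lp-R-Learner of \citet{kbrw}, whose uniform error was studied by \citet{ln}. We prove the form of the bound that we need.

\begin{lemma}\label{lem:pilot}
For all large $n$ there is a pair $(h,\delta)$ such that, for every $P\in\cP_1$, we have $\|\widetilde\tau_{h,\delta}-\tau\|_\infty\lesssim m^{-1/T_1}$ with probability at least $1-n^{-2}$.
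\end{lemma}

The certificate itself selects the tuning parameters. Let $\widehat\tau$ be the candidate $\widetilde\tau_{h,\delta}$ with the smallest $\widehat R(\widetilde\tau_{h,\delta})$. Put $\widehat\Gamma=\{\widehat\tau>\theta\}$ and $\widehat R=\widehat R(\widehat\tau)$.

\begin{theorem}\label{thm:upper}
The certificate $(\widehat\Gamma,\widehat R)$ depends only on $(d,D,L,\epsilon,\theta,\gamma_0,s_0)$ and the data. For all large $n$ it is honest at level $1-1/n$. For every submodel $\cP_1$ of Definition \ref{def:models} that satisfies Assumption \ref{ass},
\[
\sup_{P\in\cP_1}\E_P\widehat R\lesssim n^{-\kappa}\log^2n .
\]
\end{theorem}

\begin{proof}
Condition on the second half of the samples, and apply Theorem \ref{thm:given} to each of the $O(\log^2n)$ candidates. A union bound gives honesty. With Lemma \ref{lem:pilot}, it also gives $\widehat R\lesssim m^{-\kappa}\log n$ with probability at least $1-1/n$ under $\cP_1$. To conclude, use $\widehat R\le2$, $m\asymp n/\log n$ and $\kappa\le\kappa_2<1$.
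\end{proof}

\section{Minimax lower bound}

No certificate does better, apart from the logarithms, even if it is designed for a single submodel.

\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{ass} holds and that the margin constant $c_0$ is large enough. Fix $\alpha<1/2$. There is $c>0$ such that, for all large $n$, every certificate that is honest at level $1-\alpha$ satisfies
\[
\sup_{P\in\cP_1}\E_P\widehat R\ge c\,n^{-\kappa}.
\]
\end{theorem}

The proof starts from a smooth law under which everyone should be treated, but a region of volume about $u^\xi$ benefits by only $u$. We then reverse the sign of $\tau-\theta$ on small cubes in this region. The five exponents correspond to five ways of escaping notice.
\begin{enumerate}
\item The reversals stay within $\cP_1$, and are too weak to be located.
\item They are $\gamma_0$-smooth and occur in random cubes, so that even their presence cannot be detected.
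\item They are offset by correlated fluctuations of $\pi$ and $\mu_0$, as in \citet{robins09} and \citet{kbrw}. The fluctuations are too weak to be detected.
\item The fluctuations can be detected, but $\cP_1$ contains decoys that fluctuate just as much and do not confound.
\item The fluctuations are stronger than any in $\cP_1$, but they occupy so few cubes that the decoys match them on average.
\end{enumerate}
The second construction is the classical one for testing \citep{is}. The last two match moments, as do \citet{lns} for nonsmooth functionals and \citet{cdks} and \citet{nbw} for conditional independence.

The fifth exponent can be the smallest. Take $d=8$, $\xi=1$, $(\gamma_0,s_0)=(2,2/5)$ and $(\gamma_1,s_1)=(4,1/2)$. Then
\[
(\kappa_1,\dots,\kappa_5)=(1/3,\ 4/9,\ 4/13,\ 8/25,\ 18/59).
\]
The optimal size is $n^{-18/59}$, up to logarithms. This is the regret of erring throughout the band $|\tau-\theta|\le n^{-9/59}$. The least favorable laws instead cause errors on a vanishing fraction of the wider band $|\tau-\theta|\lesssim n^{-8/59}$.

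\section{Inference}

We first describe when the estimation rate \eqref{eq:T} can be certified. By Theorems \ref{thm:upper} and \ref{thm:lower}, this is possible up to logarithms exactly when $\kappa=\kappa_1$.

\begin{corollary}\label{cor}
Under Assumption \ref{ass}:
\begin{enumerate}
\item If $T_1=T_0$, then $\kappa=\kappa_1$. If $T_1<T_0$, then $\kappa>(1+\xi)/T_0$.
\item For $\kappa=\kappa_1$ it is necessary that
\begin{equation}\label{eq:window}
\gamma_1\le\frac{2d\gamma_0}{d+\xi\gamma_0}.
\end{equation}
If $s_1=s_0$, this is also sufficient.
\item If $s_1\ge d/4$, then $\kappa=\kappa_1$ if and only if \eqref{eq:window} holds and
\[
s_0\ge\frac{d/4}{1+d/\gamma_1-\xi/2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Both $\kappa_4$ and $\kappa_5$ are at least $2(1+\xi)/(1+b+k_0)$, because $k_1\le k_0$ and $(q+\xi)/(q+b+k_0)$ increases in $q$. Since $\xi<g$, this number exceeds $(1+\xi)/T_0$, and so do $\kappa_2$ and $\kappa_3$. This proves part 1.

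Condition \eqref{eq:window} says that $d/\gamma_1\ge(\xi+g)/2$. Compare the two terms of $T_1$ with the denominators of $\kappa_2$ and $\kappa_4$ in \eqref{eq:kappa}. This shows that \eqref{eq:window} is equivalent to $\kappa_1\le\min(\kappa_2,\kappa_4)$. If $q=1$, then $\kappa_5=\kappa_4\le\kappa_3$. This proves part 2.

If $s_1\ge d/4$, then $k_1\le2$ and $T_1=2+d/\gamma_1$. The monotone function $p\mapsto2(p+\xi)/\{b+p(1+k_1)\}$ equals $\kappa_4\ge\kappa_2$ at $p=1$ and $\kappa_5$ at $p=q$. Its limit at infinity is at least $2/3\ge\kappa_2$. So $\kappa=\min(\kappa_1,\kappa_2,\kappa_3)$, and part 3 follows.
\end{proof}

Part 1 says that the margin condition need not be assumed in order to be exploited, and that any gain in the estimation exponent can be at least partly certified. The threshold in part 3 is strictly below the elbow $(d/4)/\{1+d/(2\gamma_1)\}$ of \eqref{eq:T}. For $s_0$ between the two, the assumed nuisance smoothness does not guarantee the oracle rate. Yet, under \eqref{eq:window}, the data can certify that rate when the true nuisance functions are $d/4$-smooth.

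We next consider inner and outer sets, as used by \citet{bkk}. They bound the regret of every rule that lies between them by the integral of $|\tau-\theta|$ over their difference. This bound does not benefit from extra smoothness.

\begin{proposition}\label{prop:sandwich}
Under the conditions of Theorem \ref{thm:lower}, suppose that $P(\widehat C_l\subseteq\Gamma\subseteq\widehat C_u)\ge1-\alpha$ for every $P\in\cP_0$. Then, for all large $n$,
\[
\sup_{P\in\cP_1}\E_P\int_{\widehat C_u\setminus\widehat C_l}|\tau(x)-\theta|\,dx\gtrsim n^{-(1+\xi)/T_0}.
\]
\end{proposition}

Whenever $T_1<T_0$, Corollary \ref{cor} shows that our certificate is smaller by a power of $n$. Inner and outer sets must guard against a reversal in any single cube, whereas a certificate can pool the evidence from all cubes.

\begin{remark}
Replace every $S_u$ by $[0,1]^d$ in Definition \ref{def:cert}. The same proof shows that $\widehat R$ is an honest bound on $\|\widehat\tau-\tau\|_1$. If $\gamma_0\ge d/4$, its size is at most $Cn^{-\kappa}\log^2n$, with $\kappa$ evaluated at $\xi=0$. Since $d_H(\widehat\Gamma,\Gamma)\le\|\widehat\tau-\tau\|_1$, Theorem \ref{thm:lower} gives a matching lower bound. We thus also obtain nearly optimal adaptive $L_1$ confidence balls for the CATE.
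\end{remark}

\section{Conclusions}

We have determined how small an honest bound on the regret of an estimated subgroup can be, up to logarithms, for uniform covariates and under Assumption \ref{ass}. The optimal bound combines an estimate of the error of the rule with an estimate of the confounding that remains after adjustment.

Several questions remain. We have not determined the optimal size when $\gamma_0<d/4$, $\xi>1$ or $\xi\gamma_1\ge d$, or when $\pi$ and $\mu_0$ have different orders of smoothness. Our certificate stays honest in these cases, with $s_0$ the smaller order. The covariate density must be known, and a rough unknown density can already slow estimation \citep{hl}. We have not settled which logarithmic factors are necessary. Finally, our constants are conservative and the projection onto a net is not meant for computation, so a practical version would need further work.

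\appendix

\section{Proof of Lemma \ref{lem:local}}

The first inequality in part 1 holds because $\rho_Q$ is bounded. For the second, write $\Delta=\rho_Q^T\vartheta+\Delta'$ on $Q$, with $\vartheta$ arbitrary. Then $\psi_Q=G\vartheta+O(\|\Delta'\|_{\infty,Q})$, where
\[
G=h^{-d}\int_Q\pi(1-\pi)\rho_Q\rho_Q^T\succeq\epsilon(1-\epsilon)I .
\]
Hence $\|\vartheta\|\lesssim\|\psi_Q\|+\|\Delta'\|_{\infty,Q}$, which gives the claim.

For part 2, use $\E(A\widetilde Y\mid X)=\pi\nu+\pi(1-\pi)\Delta$ to get
\[
\psi_Q^\delta-\psi_Q=h^{-d}\int_Q\rho_Q\,\pi\,(\nu-\Pi_\delta^+\nu)=h^{-d}\int_Q\rho_Q\,(\pi-\Pi_\delta\pi)(\nu-\Pi_\delta^+\nu).
\]
The last equality holds because each coordinate of $\rho_Q\Pi_\delta\pi$ lies in the range of $\Pi_\delta^+$. Now apply the Cauchy--Schwarz inequality and $\|\nu-\Pi^+_\delta\nu\|_Q\le\|\nu-\Pi_\delta\nu\|_Q$.

For part 3, the single sum in \eqref{eq:psihat} has variance $O\{(mh^d)^{-1}\}$. For independent Poisson samples and any kernel $H$,
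\begin{equation}\label{eq:poisvar}
\var\Big\{\frac1{m^2}\sum_{\cD}\sum_{\cD'}H(Z,Z')\Big\}
=\frac{\E\{\E(H\mid Z)^2\}+\E\{\E(H\mid Z')^2\}}m+\frac{\E H^2}{m^2}.
\end{equation}
Take $H$ to be a coordinate of $h^{-d}\rho_Q(X)AK_\delta^+(X,X')\widetilde Y'$. Since $\Pi_\delta^+$ is a contraction on $L_2(Q)$, the first numerator is $O(h^{-d})$. The integral of $(K_\delta^+)^2$ over $Q\times Q$ is the rank of $\Pi_\delta^+$ on $Q$, which is $O\{(h/\delta)^d\}$. So $\E H^2\lesssim h^{-d}\delta^{-d}$. Only the boundedness of $\widetilde Y$ was used. \qed

\section{Proof of Theorem \ref{thm:given}}

\subsection*{Step 1: Concentration}

Fix $(u,\delta)$ and drop these subscripts, writing $h=h_u$ and $\sigma=\sigma(h_u,\delta)$. In one block, the estimators of Definition \ref{def:cert} are unbiased. By Lemma \ref{lem:local}, the estimator of $\|\psi_Q^\delta\|^2$ has variance $O(\sigma^2\|\psi_Q^\delta\|^2+\sigma^4)$. If $\delta>\delta_u$, then $\Pi_{\delta_u}-\Pi_\delta$ is a projection of rank $O\{(h/\delta_u)^d\}$ on $Q$. By \eqref{eq:poisvar}, the estimator of $\cE_Q$ then has variance
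\[
O\big\{\cE_Q/(mh^d)+1/(m^2h^d\delta_u^d)\big\}.
\]
Different cubes use disjoint parts of Poisson samples, so they are independent. Also $w_Q^2\le h^dw_Q$ and $\sum_Qw_Q=W$. The estimator of $F$ from one block therefore has variance at most a constant times
\[
\frac{h^d\sigma^2}uF+\frac{\sigma^4h^dW}{u^2}+\one(\delta>\delta_u)\Big(\frac Fm+\frac W{m^2\delta_u^d}\Big)\le Fz+z^2 .
\]
By Chebyshev's inequality, it is within $F/2+C_2z$ of $F$ with probability at least $3/4$. Here $C_2$ depends only on the parameters of $\cP_0$ and on $D$. By Hoeffding's inequality, the median satisfies
\begin{equation}\label{eq:conc}
|\widehat F_{u,\delta}-F_{u,\delta}|\le F_{u,\delta}/2+C_2z_{u,\delta}
\end{equation}
except with probability $e^{-J/8}\le n^{-6}$. We work on the event that \eqref{eq:conc} holds for all $O(\log^2n)$ pairs and that the data do not run out.

\subsection*{Step 2: Honesty}

By Lemma \ref{lem:witness} and \eqref{eq:conc}, for every $\delta$,
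\[
2u\,|S_u\cap\{|\Delta|>u\}|\le2u\sum_Qw_Q\one(\|\Delta\|_{\infty,Q}>u)\le2C_1F_{u,\delta}\le4C_1(\widehat F_{u,\delta}+C_2z_{u,\delta}).
\]
The left side is also at most $2uW_u$. Proposition \ref{prop:layers} gives the first claim.

\subsection*{Step 3: Size}

Let $P\in\cP_1$ and $r=\|\Delta\|_\infty$. We may assume that $r\le1$, since $\widehat R\le2$. Put
\[
R=\max\{r^{1+\xi},\,m^{-\min(\kappa_2,\dots,\kappa_5)}\},\qquad t=R^{1/(1+\xi)},\qquad u_*=R^{1/(q+\xi)} .
\]
Then $r\le t\le u_*\le1$. By \eqref{eq:kappa2}, the four exponents give, in order,
\begin{equation}\label{eq:four}
mt^{1+b}\ge1,\qquad m^2t^{2+\xi+k_0}\ge1,\qquad m^2t^{1+b+k_1}\ge1,\qquad m^2u_*^{q+b+k_0}\ge1 .
\end{equation}
The first inequality implies $1/m\le R$, and also $t^{-g}\le m$ because $g\le1+b$. The margin condition gives $W_u\lesssim(u\vee t)^\xi$. Hence the terms of $\widehat R$ with $u<t$ sum to $O(R)$, and so does $2/n$.

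Now fix $u\ge t$. By \eqref{eq:conc}, it suffices to find one admissible $\delta$ with $F_{u,\delta}+z_{u,\delta}\lesssim R$. Let $v=u\wedge u_*$, and let $\delta$ be the largest dyadic number with
\[
\delta\le h_u\quad\text{and}\quad\delta\le c_1^{1/(2s_0)}(Rv^{-\xi})^{1/(2s_1)} .
\]
Then
\begin{equation}\label{eq:delta}
\delta^{2s_1}\le Rv^{-\xi}\le t,\qquad\delta^{-d}\lesssim m+(v^\xi/R)^{k_1},
\end{equation}
where we used $h_u^{-d}\asymp u^{-g}\le m$. If $u\ge u_*$, then $\delta^{2s_0}\le c_1u_*\le c_1u$, so $\delta\le\delta_u$. Thus $\delta>\delta_u$ implies $v=u$.

\emph{The signal.} Since $\nu=\mu_0+\pi\Delta$, we have $\|\pi-\Pi_\delta\pi\|_Q\lesssim\delta^{s_1}$ and $\|\nu-\Pi_\delta\nu\|_Q\lesssim\delta^{s_1}+r$. Lemma \ref{lem:local} and \eqref{eq:delta} give $\|\psi_Q^\delta\|\lesssim r+\delta^{2s_1}\lesssim t$. They also give $\cE_Q\lesssim Ru^{-\xi}+t^2$, because $\cE_Q=0$ unless $v=u$. Since $\xi\le1$,
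\[
F_{u,\delta}\lesssim u^{\xi-1}t^2+R+u^\xi t^2\lesssim R .
\]

\emph{The first noise term.} We have $h_u^d\asymp u^g\le u^\xi$. So the first term of $z_{u,\delta}$ is at most a constant times
\[
u^{\xi-b}\Big(\frac1m+\frac1{m^2\delta^d}\Big)\lesssim\frac{t^{\xi-b}}m+\frac{v^{\xi-b}(v^\xi/R)^{k_1}}{m^2},
\]
by \eqref{eq:delta} and $\xi<b$. The first summand is at most $R$ by \eqref{eq:four}. The second is monotone in $v\in[t,u_*]$. At the two endpoints it equals
\[
m^{-2}t^{\xi-b-k_1}\qquad\text{and}\qquad m^{-2}u_*^{\xi-b-k_0}.
\]
These are at most $R$ by the last two inequalities in \eqref{eq:four}. The same bound shows that $\delta^{-d}\lesssim m^2$, so $\delta\ge n^{-3/d}$ is admissible for large $n$.

\emph{The second noise term.} It is present only if $\delta_u<\delta\le h_u$, and then $\delta_u^d\asymp u^{k_0}$. It is therefore at most a constant times
\[
m^{-1}\{1+u^{(\xi-k_0)/2}\}\lesssim m^{-1}\{1+t^{(\xi-k_0)/2}\}\lesssim R,
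\]
by the second inequality in \eqref{eq:four}. Summing over the $O(\log n)$ values of $u$ completes the proof. \qed

\section{Proof of Lemma \ref{lem:pilot}}

Let $r=m^{-1/T_1}$. Choose dyadic numbers $\delta\le h$ with $h\asymp r^{1/\gamma_1}$ and $\delta\asymp\min\{h,r^{1/(2s_1)}\}$. The definition of $T_1$ gives $mr^{2+d/\gamma_1}\ge1$ and $m^2r^{2+d/\gamma_1+k_1}\ge1$. Hence $\sigma(h,\delta)\lesssim r$, and in particular $\delta\ge n^{-3/d}$ for large $n$.

Write $\Delta_\vartheta=\tau-\rho_Q^T\vartheta$, and let $\psi_Q^\delta(\vartheta)$ and $\psi_Q(\vartheta)$ be the corresponding vectors. Apply part 3 of Lemma \ref{lem:local} to each coefficient, and treat the medians as in \eqref{eq:conc}. There are at most $n^3$ cubes. So, with probability at least $1-n^{-2}$, the median statistic is within $O(r)$ of $\psi_Q^\delta(\vartheta)$ for all $Q$ and all $\|\vartheta\|\le1$. Part 2 of the lemma gives
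\[
\|\psi_Q^\delta(\vartheta)-\psi_Q(\vartheta)\|\lesssim\delta^{s_1}\big(\delta^{s_1}+\|\Delta_\vartheta\|_{\infty,Q}\big).
\]
The coefficient vector $\vartheta^*$ of the projection of $\tau$ satisfies $\|\vartheta^*\|\le1$ and $\|\Delta_{\vartheta^*}\|_{\infty,Q}\lesssim r$. Hence $\|\psi_Q^\delta(\vartheta^*)\|\lesssim r$, and so $\|\psi_Q^\delta(\widehat\vartheta_Q)\|\lesssim r$ by minimality. Part 1 of the lemma now gives
\[
\|\Delta_{\widehat\vartheta_Q}\|_{\infty,Q}\lesssim r+\delta^{s_1}\|\Delta_{\widehat\vartheta_Q}\|_{\infty,Q}.
\]
The last term can be absorbed because $\delta\to0$. Passing to the net at most doubles the error and adds $1/n$. \qed

\section{Proof of Theorem \ref{thm:lower}}

We take a Poisson sample with mean size $N=2n$, and apply the certificate to its first $n$ points. This changes probabilities by $o(1)$, uniformly in $P$, and makes the data in disjoint cubes independent. The outcome is binary. Throughout, $u$ is a small constant times a negative power of $n$.

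\subsection*{Step 1: Construction}

Let $\ell=u^{\xi/d}/2$. The base law has
\[
\pi=\tfrac12,\qquad\mu_0=\tfrac{1-\theta}2,\qquad\tau_0(x)=\theta+u+c_2\sum_{i=1}^d(x_i-\ell)_+^{\gamma_1}.
\]
For small $c_2$, these functions lie strictly inside the H\"older balls of both models, and $\mu_0,\mu_1$ are bounded away from $0$ and $1$. The set $\{|\tau_0-\theta|\le t\}$ is empty for $t<u$. For $u\le t\le1$ its volume is $O(u^\xi+t^{d/\gamma_1})=O(t^\xi)$. So the base law is in $\cP_1$ if $c_0$ is large.

Let $h=(C_3u)^{1/\gamma}$, where $\gamma\in\{\gamma_0,\gamma_1\}$ and $C_3$ is a large constant. Place $M\asymp u^\xi/h^d$ disjoint cubes of side $h$ in $[0,\ell]^d$, where $\tau_0=\theta+u$. Since $\xi\gamma_1<d$, we have $M\to\infty$.

Fix a smooth bump with values in $[0,1]$, supported in the interior of the unit cube and equal to one on a ball, whose gradient does not vanish where it equals $1/2$. On each cube, let $B$ be the rescaled bump, and call the rescaled ball the \emph{core}. Fix also a smooth $\phi$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\phi^2(\cdot-j)=1$. For $\delta\le h$, put
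\[
\Lambda(x)=\sum_j\lambda_j\phi(x/\delta-j),
\]
where the $\lambda_j$ are independent random signs, drawn afresh for each cube. Then $\Lambda$ is bounded and $\E\Lambda^2(x)=1$ for every $x$.

For $\omega=\pm1$ and $\varepsilon\in(0,1]$, a cube may have one of the following types. The table gives the functions that are added to the base law.
\[
\begin{array}{l|ccc}
\text{type}&\pi&\mu_0&\tau\\\hline
\mathsf O&0&0&0\\
\mathsf V_\omega\ \text{(visible)}&0&0&-4\omega uB^2\\
\mathsf H_\omega\ \text{(hidden)}&\sqrt u\,B\Lambda&\omega\sqrt u\,B\Lambda+2\omega uB^2&-4\omega uB^2\\
\mathsf D_1\ \text{(decoy)}&2\sqrt{\varepsilon u}\,B\Lambda&0&0\\
\mathsf D_2\ \text{(decoy)}&0&2\sqrt{\varepsilon u}\,B\Lambda&0
\end{array}
\]
On the core of a cube of type $\mathsf V_+$ or $\mathsf H_+$ we have $\tau=\theta-3u$.

The perturbations of $\tau$ have H\"older norm $O(uh^{-\gamma})=O(1/C_3)$ of order $\gamma$. Since $\delta\le h$, the perturbations of $\pi$ and $\mu_0$ have norm $O(\sqrt u\,\delta^{-s})$ of order $s$ for hidden types, and $O(\sqrt{\varepsilon u}\,\delta^{-s})$ for decoys. These bounds also hold for the sum over cubes, and they control the norms of lower order. The smoothness constraints are therefore met whenever the relevant quantities are small.

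\subsection*{Step 2: Distances within one cube}

We identify a type with the law of the data in its cube, averaged over $\lambda$. Define the mixtures
\[
\mathsf A=(1-\varepsilon)\mathsf O+\tfrac\varepsilon2(\mathsf H_++\mathsf H_-),\qquad
\mathsf N=\tfrac12\mathsf O+\tfrac14(\mathsf D_1+\mathsf D_2).
\]

\begin{lemma}\label{lem:cube}
Let $\zeta=Nu^2h^d$ and $\eta=N^2u^2h^d\delta^d$.
\begin{enumerate}
\item If $\zeta\le1$, then $\chi^2(\mathsf V_+,\mathsf O)\lesssim\zeta$ and $\chi^2(\frac12\mathsf V_++\frac12\mathsf V_-,\mathsf O)\lesssim\zeta^2$.
\item If $\eta\le1$ and $\delta\le h$, then $\chi^2(\mathsf H_+,\mathsf O)\lesssim\eta$ and $\chi^2(\mathsf A,\mathsf N)\lesssim\varepsilon^2(\eta^2+\eta u^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_0$ be the base density and $p$ a perturbed one, and put $f=p/p_0-1$ on the cube. Inner products and norms are those of $L_2(p_0)$ and its tensor powers. Since $\int fp_0=0$, the likelihood ratio is $\mathcal L_f=\prod_i\{1+f(Z_i)\}$. It satisfies $\E_{\mathsf O}(\mathcal L_f\mathcal L_{f'})=\exp(N\langle f,f'\rangle)$. For a mixture $\mathsf S$, let $\mathcal L_{\mathsf S}$ be its likelihood ratio and let $\mathcal M_j(\mathsf S)=\E f^{\otimes j}$. Expanding the exponential gives
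\begin{equation}\label{eq:chaos}
\E_{\mathsf O}(\mathcal L_{\mathsf S}-\mathcal L_{\mathsf S'})^2=\sum_{j\ge1}\frac{N^j}{j!}\,\|\mathcal M_j(\mathsf S)-\mathcal M_j(\mathsf S')\|^2 .
\end{equation}
For the visible types, $f=\omega f_+$ with $N\|f_+\|^2\lesssim\zeta$. The two divergences in part 1 are $\exp(N\|f_+\|^2)-1$ and $\cosh(N\|f_+\|^2)-1$, which proves that part.

For the other types, write the perturbations of $(\pi,\mu_0,\tau)$ as $(U,\ V-E/2,\ E)$. Let $\bar a=2a-1$ and $\bar y=2y-1$, and let $p_0(y\mid a)$ be the base law of the outcome, which is constant on the cube. Then
\[
p=(\tfrac12+\bar aU)\{p_0(y\mid a)+\bar y(V+\bar aE/2)\},
\]
so that
\begin{equation}\label{eq:expand}
p-p_0=\big\{\bar a\,p_0(y\mid a)\,U+\tfrac12\bar yV\big\}+\bar a\bar y\,(UV+\tfrac14E)+\tfrac12\bar y\,UE .
\end{equation}
For a decoy, only the term in braces is present. For $\mathsf H_\omega$ we have $V=\omega U$ and $UV+E/4=\omega uB^2(\Lambda^2-1)$. The three terms of \eqref{eq:expand} are then of orders $u^{1/2}$, $u$ and $u^{3/2}$. They are respectively odd, even and odd in $\lambda$, and each has mean zero. Thus $\mathcal M_1=0$ for all these types. Moreover, $f(z)$ depends only on the $\lambda_j$ with $\|x/\delta-j\|_\infty<1$.

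\emph{General moments.} Let $f,f'$ be independent draws of type $\mathsf H_\omega$. Split $\langle f,f'\rangle$ over the $O\{(h/\delta)^d\}$ cells of the grid $\delta\mathbb Z^d$ that meet the cube. Each summand has mean zero and is $O(u\delta^d)$. The summands fall into $2^d$ classes, within each of which they are independent. By Hoeffding's and H\"older's inequalities, $N\langle f,f'\rangle$ is sub-Gaussian with variance parameter $O(\eta)$. Therefore
\[
N^j\|\mathcal M_j(\mathsf H_\omega)\|^2=\E(N\langle f,f'\rangle)^j\le(Cj\eta)^{j/2}.
\]
For decoys the same holds with $\varepsilon^2\eta$ in place of $\eta$. Summing over $j\ge2$ in \eqref{eq:chaos} gives $\chi^2(\mathsf H_+,\mathsf O)\lesssim\eta$. It also follows that, for the pair $(\mathsf A,\mathsf N)$, the terms with $j\ge4$ sum to $O(\varepsilon^2\eta^2)$.

\emph{Second moments.} Averaging over $\omega$ removes the cross products of $U$ and $V$. So the term in braces in \eqref{eq:expand} has the same second moment under $\mathsf A$ as under $\mathsf N$. By parity, all remaining contributions to $\mathcal M_2(\mathsf A)$ are $O(\varepsilon u^2)$. Both second moments vanish unless the two points are within distance $O(\delta)$. The term $j=2$ is therefore $O(N^2\varepsilon^2u^4h^d\delta^d)=O(\varepsilon^2\eta u^2)$.

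\emph{Third moments.} By parity, $\mathcal M_3(\mathsf N)=0$ and $|\mathcal M_3(\mathsf A)|\lesssim\varepsilon u^2$. The latter vanishes unless all three points are within distance $O(\delta)$, because otherwise one factor is independent of the other two given the type. Since $\delta\le h$, the term $j=3$ is at most a constant times
\[
N^3\varepsilon^2u^4h^d\delta^{2d}\le\varepsilon^2\eta^{3/2}u\le\varepsilon^2(\eta^2+\eta u^2).
\]
Finally, $\mathcal L_{\mathsf N}\ge1/2$, so $\chi^2(\mathsf A,\mathsf N)\le2\,\E_{\mathsf O}(\mathcal L_{\mathsf A}-\mathcal L_{\mathsf N})^2$.
\end{proof}

\subsection*{Step 3: Reduction to testing}

In this step and the next, $\gamma=\gamma_0$, so that $M\asymp u^{\xi-g}$. Consider two priors that assign types to the cubes independently. Suppose that they have the following properties.
\begin{itemize}
\item The null prior is supported on $\cP_1$ and leaves $\tau=\tau_0$.
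\item The alternative prior is supported on $\cP_0$. It gives each cube type $\mathsf V_+$ or $\mathsf H_+$ with probability at least $\varepsilon/2$, where $\varepsilon M\to\infty$.
\item $M$ times the $\chi^2$ divergence within one cube is below a small constant.
\end{itemize}
Let $\Pb_0$ and $\Pb_1$ be the resulting laws of the data. Since $1+\chi^2$ is multiplicative over cubes, their total variation distance is at most $(1-2\alpha)/2$.

Under the alternative, with probability tending to one, $\tau=\theta-3u$ on a set of volume at least $c_3\varepsilon u^\xi$. Put $R=c_3\varepsilon u^{1+\xi}/2$ and
\[
\mathcal G=\{\widehat R<R,\ |\widehat\Gamma^c|<R/u\}.
\]
On $\mathcal G$, at least half of that set is treated, so the regret exceeds $R$. Honesty gives $\Pb_1(\mathcal G)\le\alpha+o(1)$. Under the null, the regret is at least $u|\widehat\Gamma^c|$. Hence
\[
\Pb_0(\widehat R<R)\le\Pb_0(\mathcal G)+\alpha+o(1)\le2\alpha+\tfrac12(1-2\alpha)+o(1).
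\]
The right side is bounded away from one. We conclude that
\begin{equation}\label{eq:test}
\sup_{P\in\cP_1}\E_P\widehat R\gtrsim\varepsilon u^{1+\xi}.
\end{equation}

\subsection*{Step 4: The exponents $\kappa_2$ to $\kappa_5$}

It suffices to prove the bound for the first index at which the minimum $\kappa$ is attained. We may therefore assume that the exponent under consideration is strictly below all earlier ones. In each case below, the constant factor in $u$ is chosen last.

\emph{Exponent $\kappa_2$.} Test $\mathsf O$ against $\frac12\mathsf V_++\frac12\mathsf V_-$, with $\varepsilon=1$. Then $M\zeta^2\asymp(Nu^{1+b})^2$. This is small if $u$ is a small multiple of $n^{-1/(1+b)}$, and \eqref{eq:test} gives $n^{-\kappa_2}$.

\emph{Exponent $\kappa_3$.} Test $\mathsf O$ against $\mathsf H_+$, with $\varepsilon=1$ and $\delta=(C_3u)^{1/(2s_0)}$. The inequality $\kappa_3<\kappa_2$ means that $k_0>2+g$, so $\delta\le h$. The alternative lies in $\cP_0$ by Step 1. Now $M\eta\asymp N^2u^{2+\xi+k_0}$. This is small if $u$ is a small multiple of $n^{-2/(2+\xi+k_0)}$, and \eqref{eq:test} gives $n^{-\kappa_3}$.

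\emph{Exponents $\kappa_4$ and $\kappa_5$.} Test $\mathsf N$ against $\mathsf A$. Take $p=1$ for $\kappa_4$ and $p=q$ for $\kappa_5$, and set
\[
\delta=(C_3u)^{p/(2s_1)},\qquad\varepsilon=u^{p-1}.
\]
We claim that
\begin{equation}\label{eq:feasible}
pk_1>g\qquad\text{and}\qquad p-1<(g-\xi)/2 .
\end{equation}
If $p=1$, then $\kappa_4<\kappa_2$ gives $k_1>1+b\ge g$, and the second inequality is $\xi<g$. If $p=q$, then $\kappa_2>\kappa_5\ge2(1+\xi)/(1+b+k_0)$ gives $k_0>1+b\ge g$. In addition, $\kappa_5<\kappa_3$ rearranges to
\[
(q-1)(1+k_0)<(1+\xi)(g-\xi)/2 .
\]
Since $k_0>\xi$, this proves \eqref{eq:feasible}.

By \eqref{eq:feasible}, $\delta\le h$ and $M\varepsilon^2\to\infty$. The decoys lie in $\cP_1$ because $\sqrt{\varepsilon u}\,\delta^{-s_1}=C_3^{-p/2}$. The hidden types lie in $\cP_0$ because $\delta^{2s_0}\ge C_3u$. Next,
\[
M\varepsilon^2\eta^2\asymp\big(N^2u^{p+b+pk_1}\big)^2 .
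\]
This is small if $u$ is a small multiple of $n^{-2/(p+b+pk_1)}$, and then $\eta\le1$ for large $n$. The other term in Lemma \ref{lem:cube} is also small, since
\[
M\varepsilon^2\eta u^2\le(M\varepsilon^2\eta^2)^{1/2}M^{1/2}u^2
\qquad\text{and}\qquad M^{1/2}u^2\asymp u^{2+(\xi-g)/2}\le1 .
\]
The last inequality uses $g\le4$. Now \eqref{eq:test} gives the lower bound $u^{p+\xi}$, which is of order $n^{-\kappa_4}$ or $n^{-\kappa_5}$.

\subsection*{Step 5: The exponent $\kappa_1$}

This is the bound of \citet{bkk}. We prove it for uniform covariates and under \eqref{eq:margin}. Take $\gamma=\gamma_1$, and let $u$ be a small multiple of $n^{-1/T_1}$. Independently for each cube, a fair coin chooses between type $\mathsf O$ and a reversed type. If $T_1=2+d/\gamma_1$, the reversed type is $\mathsf V_+$, and $\zeta$ is small. Otherwise it is $\mathsf H_+$ with $\delta=(C_3u)^{1/(2s_1)}$. Then $k_1>2+d/\gamma_1$, so $\delta\le h$, and $\eta$ is small. In either case Lemma \ref{lem:cube} puts the two types within total variation distance $1/2$.

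These laws meet the smoothness constraints of $\cP_1$ by Step 1. We check the margin condition. For $t\le u/2$, the set $\{|\tau-\theta|\le t\}$ consists of the points of reversed cubes at which $|1-4B^2|\le t/u$. Our condition on the gradient of the bump bounds its volume by $CMh^dt/u\lesssim u^{\xi-1}t\le t^\xi$. For $t>u/2$, it lies in $[0,\ell]^d\cup\{|\tau_0-\theta|\le t\}$, which has volume $O(t^\xi)$.

Guess that a cube is reversed if $\widehat\Gamma$ covers less than half of its core. Each wrong guess adds at least $cuh^d$ to the regret. Given the data, the coins are independent. Each guess is then wrong with probability at least the smaller of the two posterior probabilities for its cube. These smaller probabilities are independent across cubes and have mean at least $1/4$. By Chebyshev's inequality, applied first given the data and then to their sum, at least $M/8$ guesses are wrong with probability tending to one. On that event the regret is at least $c'u^{1+\xi}$. By honesty, $\widehat R\ge c'u^{1+\xi}$ with probability at least $1-\alpha-o(1)$ under this prior on $\cP_1$. This gives $n^{-\kappa_1}$. \qed

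\section{Proof of Proposition \ref{prop:sandwich}}

Use the construction above with $\gamma=\gamma_0$, and let $u$ be a small multiple of $n^{-1/T_0}$. Let $P$ be the base law, which lies in $\cP_1$. Fix one cube and change only its type. Use $\mathsf V_+$ if $T_0=2+g$, and otherwise use $\mathsf H_+$ with $\delta=(C_3u)^{1/(2s_0)}\le h$. The resulting mixture is supported on $\cP_0$. By Lemma \ref{lem:cube}, it is within total variation distance $(1-2\alpha)/2$ of the law of the data under $P$.

Under the mixture, the core of the cube lies outside $\Gamma$. So it is disjoint from $\widehat C_l$ with probability at least $1-\alpha-o(1)$. Under $P$ we have $\Gamma=[0,1]^d$, so the core lies in $\widehat C_u$ with probability at least $1-\alpha-o(1)$. Hence, under $P$, the core lies in $\widehat C_u\setminus\widehat C_l$ with probability at least $(1-2\alpha)/2-o(1)$. Summing over the $M$ cores, on which $\tau_0-\theta=u$, gives a lower bound of order $Mh^du\asymp u^{1+\xi}$. \qed

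\end{document}
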